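\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}
\title{Stochastic Network Utility Maximization with Unknown Thresholds: Optimal Regret without Prior Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic Network Utility Maximization with threshold utilities. An operator repeatedly splits a resource among $K$ agents, and an agent earns a Bernoulli utility of unknown mean only if its share reaches an unknown threshold. Existing algorithms must be told the horizon $T$, a positive lower bound on the means and, for unequal thresholds, how much resource the optimal allocation leaves over. We determine the optimal coefficient of $\log T$ in the regret for almost every instance, with equal or unequal thresholds, and attain it with an algorithm that needs none of these inputs. For equal thresholds the coefficient is strictly larger than the multiple-play bandit constant, which was previously claimed to be attainable. A second algorithm has a finite-time guarantee that allows arbitrarily small means. Given a lower bound on the leftover resource, it is minimax optimal up to logarithmic factors.
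\end{abstract}

\section{Introduction}

In Network Utility Maximization (NUM) \cite{kelly}, an operator shares $C$ units of bandwidth, power or rate among $K$ agents by solving
\[
\max_{\bx\ge0}\ \sum_{i=1}^K U_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^K x_i\le C .
\]
The utilities $U_i$ are seldom known in advance. Verma and Hanawal \cite{vh} introduced Online NUM (ONUM), in which they are learned from repeated allocations. Agent $i$ earns a Bernoulli reward of mean $\mu_i$ if it receives at least $\theta_i$ units, and nothing otherwise. A zero reward may therefore mean either bad luck or too little resource.

The algorithms of \cite{vh} locate the thresholds by binary search and then run Thompson Sampling. For unequal thresholds, their regret after $T$ rounds is
\begin{equation}\label{eq:old}
O\Big(\frac{\Delta_{\max}K\log(C/\gamma)}{\epsilon}\log T+\sum_{i}\frac{m}{\Delta_i}\log T\Big)
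\end{equation}
plus a constant exponential in the size of the optimal set. Here $\epsilon$ is a lower bound on the means, $K\gamma$ is the resource left over at the optimum, $m$ is the largest number of agents that can be served together, and $\Delta_i,\Delta_{\max}$ are reward gaps. The values $T,\epsilon,\gamma$ are inputs. No lower bound accounts for the first term of \eqref{eq:old}, and \cite{vh} asks whether logarithmic regret is possible without knowing $T$ and $\epsilon$.

We answer this question and identify the best possible regret. Our contributions are the following.
\begin{itemize}
\item In Section \ref{sec:setting}, we define a constant $c_\Theta(P)$ for an instance $P$ and show that consistent policies have regret at least $(c_\Theta(P)-o(1))\log T$.
\item In Section \ref{sec:same}, we show that an unknown common threshold adds a positive amount, less than $1$, to the multiple-play constant. This corrects Corollary 1 of \cite{vh}. We then prove our main result, Theorem \ref{thm:main}: the algorithm ONUM-LR attains $c_\Theta(P)$, for equal and for unequal thresholds, without knowing $T$, $\epsilon$ or $\gamma$.
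\item In Section \ref{sec:diff}, we give the anytime algorithm ONUM-PS and bound its regret in finite time. The factor $\Delta_{\max}/\epsilon$ of \eqref{eq:old} is replaced by logarithmic factors. Given $\gamma$, the regret is also $\widetilde O(\sqrt{mKT}+K\log(C/\gamma))$. We prove lower bounds for both known and unknown $\gamma$.
\item In Section \ref{sec:example}, we evaluate the improvement on an instance from \cite{vh}.
\end{itemize}

\subsection{Related Work}
ONUM is the reward version of censored semi-bandits \cite{csb19}. The extended paper \cite{csb21} gives anytime algorithms for the loss version. It notes that they do not carry over directly to rewards, and its NUM algorithms use the horizon. Ledford and Regli \cite{ledford} consider integer thresholds. Their algorithm also takes $T$ and a lower bound on the success probabilities, and their bound is inversely proportional to the latter.

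Bachoc et al.\ \cite{bachoc} assume that the success probability is a known function of the allocation. They also show that unknown step functions force linear worst-case regret. Their example has $\gamma=0$, and Proposition \ref{prop:gamma} below is a quantitative counterpart for $\gamma>0$. Montanari et al.\ \cite{montanari} study random thresholds from a smooth parametric family, which are revealed on success.

Our constant is the dual form of the Graves--Lai program \cite{gl}. Policies attaining such constants are known for finite action sets under regularity conditions \cite{ossb,ls,dm}. ONUM-LR borrows the pattern of estimating, testing and exploiting from \cite{ls,dm}, and plug-in likelihood ratios from sequential testing \cite{rs}. Those results do not cover ONUM, which has a continuum of actions and a likelihood that is discontinuous in both the action and the instance. Lemma \ref{lem:plan} deals with this.

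ONUM-PS uses the confidence widths of ESCB \cite{escb}, whose analysis has been refined in \cite{dp,perrault,liu}. We claim no novelty for that part. Its search routine adapts the weighted-median method of noisy binary search \cite{bz}. The new ingredient is to search at several scales in parallel, using only the resource left free by the lightest near-optimal set.

\section{Problem Setting}\label{sec:setting}

We call the $K\ge2$ agents arms and write $[K]=\{1,\dots,K\}$. An instance is $P=(\mu,\theta)\in[0,1]^K\times[0,C]^K$. In round $t$ the learner picks $\bx_t\in\A=\{\bx\ge0:\sum_ix_i\le C\}$. For each arm it observes and collects $Y_{t,i}\one{x_{t,i}\ge\theta_i}$, where the $Y_{t,i}\sim\mathrm{Ber}(\mu_i)$ are independent over rounds and arms.

For a vector $v$, let $v(S)=\sum_{i\in S}v_i$. An allocation $\bx$ \emph{serves} the set $S_{\bx}=\{i:x_i\ge\theta_i\}$. The optimal value, gaps and expected regret are
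\begin{gather*}
V=V(P)=\max\{\mu(S):\theta(S)\le C\},\\
\Delta_{\bx}=V-\mu(S_{\bx}),\qquad \Reg_T=\E\sum_{t\le T}\Delta_{\bx_t}.
\end{gather*}
We ignore instances in which all gaps vanish. Let $\Delta$ be the smallest positive gap. Removing arms one at a time from an optimal allocation shows that $\Delta\le1$. Let $\Delta_i$ be the smallest positive gap of an allocation serving $i$ ($\infty$ if there is none), and let $m=\max\{|S|:\theta(S)\le C\}$. Fix an optimal set $S^\star$ of least total threshold and put $\gamma=(C-\theta(S^\star))/K$.

We write $\lfloor y\rfloor_h$ for $y$ rounded down to a multiple of $h$, and $\theta^h$ for $\theta$ rounded up to multiples of $h$. The Bernoulli Kullback--Leibler divergence is $d(p,q)$. It satisfies $d(p,q)\ge p\log(1/q)-\log2$.

The learner knows a class $\Theta$ containing $\theta$. This is either $\Theta_d=[0,C]^K$ or its subset $\Theta_s$ of vectors with equal coordinates. An instance is \emph{regular} if $\mu\in(0,1)^K$ and $\theta(S)\ne C$ for every $S$. Almost every instance of either class is regular. Regular instances have $\gamma>0$ and may have several optimal sets. A policy, possibly depending on $T$, is \emph{consistent} if $\Reg_T=o(T^a)$ for all $a>0$ on every regular instance of the class.

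\subsection{Rival Instances}
For $Q=(\mu',\theta')$, the divergence between the observations under $P$ and $Q$ in one round is
\[
D_{\bx}(P,Q)=\sum_i d\big(\mu_i\one{x_i\ge\theta_i},\,\mu_i'\one{x_i\ge\theta_i'}\big).
\]

\begin{defi}[Rival]
A \emph{rival} of $P$ is a regular instance $Q=(\mu',\theta')$ with $\theta'\in\Theta$, $\theta'\le\theta$ and $V(Q)>V(P)$. The constant $c_\Theta(P)$ is the supremum of $\sum_{Q\in F}\lambda_Q$ over finite sets $F$ of rivals and weights $\lambda_Q\ge0$ such that
\begin{equation}\label{eq:dual}
\sum_{Q\in F}\lambda_QD_{\bx}(P,Q)\le\Delta_{\bx}\quad\text{for all }\bx\in\A .
\end{equation}
\end{defi}

We write $c_s$ and $c_d$ for the two classes. The usual change of measure gives a lower bound.

\begin{thm}\label{thm:lower}
On every regular instance $P$ of the class, every consistent policy satisfies $\liminf_{T}\Reg_T/\log T\ge c_\Theta(P)$.
\end{thm}
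\begin{proof}
Fix a rival $Q$ and let $g=V(Q)-V$. Let $E$ be the event that the total reward is at most $T(V+g/2)$. Under either instance, the total reward differs from the sum of its conditional means by a martingale of variance at most $KT$. Hence $\Prob_P(E)\to1$.

Under $Q$, the event $E$ requires that the gaps sum to at least $Tg/4$ or that the martingale is at most $-Tg/4$. Consistency and the inequalities of Markov and Chebyshev give $\Prob_Q(E)\le T^{-1+o(1)}$. By the chain rule and data processing,
\begin{align*}
\E_P\sum_{t\le T}D_{\bx_t}(P,Q)&\ge d(\Prob_P(E),\Prob_Q(E))\\
&\ge(1-o(1))\log T .
\end{align*}
Multiply by $\lambda_Q$, sum over $F$ and apply \eqref{eq:dual}.
\end{proof}

\section{Same Threshold for All Arms}\label{sec:same}

We begin with $\Theta_s$, where the constant can be made nearly explicit. The algorithm and its analysis are then given for both classes at once.

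\subsection{Comparison with Multiple-Play Bandits}
Let the common threshold satisfy $C/(M+1)<\theta_s<C/M$ with $1\le M<K$. Let $1>\mu_1\ge\dots\ge\mu_K>0$ and $\mu_M>\mu_{M+1}$. With $\theta_s$ known, this is a bandit with $M$ plays per round, whose optimal constant is \cite{avw,khn}
\[
c_{\rm MP}=\sum_{j>M}\frac{\mu_M-\mu_j}{d(\mu_j,\mu_M)} .
\]
With $\theta_s$ unknown, the learner must also rule out that $M+1$ arms fit. The leftover resource is too small to check this for free.

\begin{prop}\label{prop:same}
Let $\ell_i=d(0,\mu_i)$ and $\kappa=\min\{\mu_1/\ell_1,\ V/\sum_{i\le M+1}\ell_i\}>0$. Then
\[
c_{\rm MP}+\kappa\le c_s(P)\le c_{\rm MP}+\mu_1/\ell_1<c_{\rm MP}+1 .
\]
\end{prop}
\begin{proof}
For $j>M$, let $Q_j$ be $P$ with $\mu_j$ raised to $\mu_M+\xi<1$, where $\xi>0$. Give it weight $(\mu_M-\mu_j)/d(\mu_j,\mu_M+\xi)$. Let $Q_0$ be $P$ with the threshold lowered to some $\theta'\in(\frac C{M+2},\frac C{M+1})$ satisfying $\theta_s+M\theta'>C$. Give it weight $\kappa$.

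Fix $\bx$ and put $B=\{i:\theta'\le x_i<\theta_s\}$. The left side of \eqref{eq:dual} equals $\sum_{j\in S_{\bx},j>M}(\mu_M-\mu_j)+\kappa\ell(B)$. If $S_{\bx}=\emptyset$, then $|B|\le M+1$, so this is at most $V=\Delta_{\bx}$. Otherwise $|S_{\bx}\cup B|\le M$. Since $d(0,p)/p$ is increasing, $\kappa\ell_i\le\mu_i$ for all $i$. Adding $\mu(S_{\bx})$ to the left side therefore gives at most $\sum_{i\in S_{\bx}\cup B}\max\{\mu_i,\mu_M\}\le V$. So \eqref{eq:dual} holds, and $\xi\to0$ gives the lower bound.

For the upper bound, take positive weights satisfying \eqref{eq:dual}. Let $\bx^\star$ give $\theta_s$ to arms $1,\dots,M$. Since $\Delta_{\bx^\star}=0$, every $Q\in F$ has $\mu_i'=\mu_i$ for $i\le M$. Obtain $\bx^j$ from $\bx^\star$ by serving $j>M$ in place of $M$. Obtain $\bx^0$ by reducing $x_1^\star$ slightly, keeping it above all thresholds in $F$ that are less than $\theta_s$. Each $Q\in F$ has a lower threshold or has $\mu'_j>\mu_M$ for some $j>M$. Thus
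\[
1\le\frac{D_{\bx^0}(P,Q)}{\ell_1}+\sum_{j>M}\frac{D_{\bx^j}(P,Q)}{d(\mu_j,\mu_M)} .
\]
Sum with weights $\lambda_Q$, and use \eqref{eq:dual} with $\Delta_{\bx^0}=\mu_1$ and $\Delta_{\bx^j}=\mu_M-\mu_j$. Finally, $\ell_1>\mu_1$.
\end{proof}

Corollary 1 of \cite{vh} asserts expected regret $c_{\rm MP}\log T+o(\log T)$ when $T$ and $\epsilon$ are known. No policy has this guarantee. Take distinct means, $K\ge M+2$ and $\xi$ small. Then $Q_0$ and the $Q_j$ satisfy the hypotheses of that corollary with the same $\epsilon$. The proof of Theorem \ref{thm:lower} uses consistency only at these rivals, and it gives the lower bound $c_{\rm MP}+\kappa$.

The step that fails in \cite{vh} is the removal of the conditioning. The error probability $\delta=T^{-(\log T)^{-\alpha}}$ used there adds a term of order $\delta T=T^{1-o(1)}$. The high-probability bound in Theorem 2 of \cite{vh} is not contradicted.

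\subsection{Algorithm ONUM-LR}
For an integer $r\ge1$, let $\A_r$ be the set of allocations whose entries are multiples of $C2^{-r}$. Let $\B_r(\hat\theta,v)$ be the set of instances $Q=(\mu',\theta')$ with $\mu'\in(0,1)^K$, $\theta'\in\Theta$ and $\theta'\le\hat\theta$, for which some set $S$ satisfies
\begin{equation}\label{eq:margin}
\theta'(S)\le(1-1/r)C,\qquad\mu'(S)\ge v+1/r .
\end{equation}
These instances beat the value $v$ with a margin in both resource and reward.

ONUM-LR (Likelihood Ratio) is given in Algorithm \ref{alg:lr}. In each block it estimates the instance and collects the cheapest evidence against the instances that beat the estimate. It then exploits for a time proportional to the accumulated likelihood ratio. Write $p_Q(o\,|\,\bx)$ for the probability of observation $o$ under $Q$, and $\hat P_j$ for the estimate in block $j$. The ratio is
\[
\Lambda_k(Q)=\prod_{\sqrt k\le j\le k}\ \prod_{t}\frac{p_{\hat P_j}(o_t\,|\,\bx_t)}{p_Q(o_t\,|\,\bx_t)},
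\]
where $t$ ranges over the rounds of Step 2 of block $j$. We set $\Lambda_k(Q)=\infty$ if a denominator vanishes, and $\inf\emptyset=\infty$.

\begin{algorithm}[t]
\caption{\bf ONUM-LR}\label{alg:lr}
\textbf{Input:} $K,C,\Theta$.\\
For blocks $k=4,5,\dots$, set $r=r_k=\lceil\log_2\log_2k\rceil$ and $h=C2^{-r}$, and do the following.
\begin{enumerate}
\item \emph{Estimate.} For each arm $i$ and level $y\in\{0,h,\dots,C\}$, give $y$ to arm $i$ alone for $k$ rounds. Let $\hat\theta_i$ be the least level that produced a reward ($C$ if none did). Let $\hat\mu_i$ be the average reward at level $C$. If $\Theta=\Theta_s$, replace every $\hat\theta_i$ by $\min_j\hat\theta_j$. Put $\hat P=(\hat\mu,\hat\theta)$, with gaps $\hat\Delta_{\bx}$.
\item \emph{Test.} Choose $(\eta_{\bx})_{\bx\in\A_r}\ge0$ minimizing $\sum\eta_{\bx}\hat\Delta_{\bx}$ subject to $\sum\eta_{\bx}\le k^{1/4}$ and
\[
\textstyle\sum\eta_{\bx}D_{\bx}(\hat P,Q)\ge1\quad\forall Q\in\B_{2r}(\hat\theta,V(\hat P)).
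\]
Take $\eta=0$ if this is infeasible. Play each $\bx\in\A_r$ for $\lceil k^2\eta_{\bx}\rceil+k$ rounds.
\item \emph{Check.} Take $\hat\bx\in\A_r$ optimal for $\hat P$. Play it for $k^4$ rounds, and let $\hat v$ be the average total reward.
\item \emph{Exploit.} Play $\hat\bx$ for $\lfloor Z_k/k^2\rfloor$ more rounds, where
\[
Z_k=\min\Big\{e^{k^3},\ \inf_{Q\in\B_r(\hat\theta,\hat v)}\Lambda_k(Q)\Big\}.
\]
\end{enumerate}
\end{algorithm}

\subsection{Analysis of ONUM-LR}
Fix $\Theta\in\{\Theta_s,\Theta_d\}$ and a regular $P$ in this class. Let $c=c_\Theta(P)$, which is finite by Corollary \ref{cor:const} below. The proof of that corollary does not use this subsection. Here and in the proofs of Lemmas \ref{lem:plan} and \ref{lem:good}, the $O(\cdot)$ and $o(\cdot)$ terms are deterministic. They may depend on $P$, $K$ and $C$, but not on $Q$.

The first lemma shows that grid allocations can supply the required evidence at asymptotic cost $c$.

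\begin{lem}\label{lem:plan}
For large $r$ and $h=C2^{-r}$, there are weights $(\eta_{\bx})_{\bx\in\A_r}\ge0$ with $\sum\eta_{\bx}\le e^{O(r)}$, $\sum\eta_{\bx}\Delta_{\bx}\le c+O(1/r)$, and
\[
\textstyle\sum\eta_{\bx}D_{\bx}(P,Q)\ge1\quad\text{for all }Q\in\B_{3r}(\theta^h,V).
\]
\end{lem}

Steps 1--3 consist of runs, each of which repeats one allocation. Call block $k$ \emph{good} if, in each of these runs, the average reward of every served arm $i$ is within $k^{-1/3}$ of $\mu_i$.

\begin{lem}\label{lem:good}
The following hold for large $k$.

(a) Block $k$ is good with probability at least $1-e^{-k^{1/3}}$.

(b) If it is good, its Steps 1--3 incur regret at most $(c+o(1))k^2$.

(c) If all blocks in $[\sqrt k,k]$ are good, then $\log Z_k\ge(1-o(1))k^3/3$.
\end{lem}

Both lemmas are proved in the Appendix. We can now state the main result.

\begin{thm}\label{thm:main}
Let $\Theta\in\{\Theta_s,\Theta_d\}$. On every regular instance $P$ of the class, ONUM-LR satisfies
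\[
\lim_{T\to\infty}\Reg_T/\log T=c_\Theta(P).
\]
\end{thm}
\begin{proof}
Each block has deterministically bounded length, so any fixed number of initial blocks costs $O(1)$.

\emph{Step 4.} Under $P$, each factor of $\Lambda_k(P)$ has conditional expectation at most $1$ given the past. Hence $\E\Lambda_k(P)\le1$.

Let $k$ be so large that $1/r\le\min\{\Delta/2,K\gamma/C\}$, and suppose $\hat\bx$ is suboptimal. We always have $\theta\le\hat\theta$. So if $\hat v\le V-\Delta/2$, then $P\in\B_r(\hat\theta,\hat v)$ and $Z_k\le\Lambda_k(P)$. Given a suboptimal $\hat\bx$, the event $\hat v>V-\Delta/2$ has probability at most $\exp(-k^4\Delta^2/(2K))$ by Hoeffding's inequality. The expected regret of Step 4 is therefore at most
\[
\frac K{k^2}\Big(1+e^{k^3-k^4\Delta^2/(2K)}\Big),
\]
which is summable over $k$.

\emph{Steps 1--3.} These take $O(k^4)$ rounds. By Lemma \ref{lem:good}(a,b), their expected regret in block $k$ is at most $(c+o(1))k^2$. Fix $\zeta>0$ and let $k_T=\lceil(3(1+\zeta)\log T)^{1/3}\rceil$. Blocks up to $k_T$ contribute at most $(c+o(1))(1+\zeta)\log T$.

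Let $T$ be large and $k\ge k_T$. If all blocks in $[\sqrt k,k]$ are good, Lemma \ref{lem:good}(c) shows that block $k$ lasts more than $T$ rounds. Thus block $k+1$ starts by round $T$ with probability at most $ke^{-k^{1/6}}$. The later blocks contribute $\sum_kO(k^5)e^{-k^{1/6}}=O(1)$.

Letting $\zeta\to0$ gives $\limsup\Reg_T/\log T\le c$. This holds on all regular instances, so ONUM-LR is consistent. Theorem \ref{thm:lower} gives the reverse inequality.
\end{proof}

\begin{cor}
ONUM-LR is asymptotically optimal in both classes. For the instances of Proposition \ref{prop:same}, its regret with $\Theta=\Theta_s$ is at most $(c_{\rm MP}+\mu_1/\ell_1+o(1))\log T$.
\end{cor}

\section{Different Thresholds for All Arms}\label{sec:diff}

Theorem \ref{thm:main} settles the asymptotic regret for $\Theta_d$. However, the margins of ONUM-LR shrink very slowly, and the theorem says nothing about a given horizon. We now give a finite-time bound for every instance with $\gamma>0$, including those with zero means.

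Two difficulties arise. Without $\epsilon$, the learner cannot tell how long to wait at a level before declaring it too low. Also, locating the threshold of an arm with a small mean takes many rounds, so these rounds must be cheap.

We handle the first difficulty by counting rewards in place of rounds. The routine \textsc{Search}$(i,b)$ has a grid step $h$, a top level $b$ on the grid, and an integer parameter $n$. It starts with candidates $0,h,\dots,b$, each of weight $1$. In each round, let $y$ be a weighted median: the candidates $\le y$ and the candidates $\ge y$ each carry at least half of the weight. With probability $7/8$ the routine \emph{probes}, giving $y$ to arm $i$. Otherwise it gives $b$.
\begin{itemize}
\item After reward $1$ on a probe, it deletes all candidates $\ge y$.
\item After reward $1$ in any other round, it halves the weights of all candidates $\le y$.
\item After reward $0$, it changes nothing.
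\end{itemize}
The routine finishes after $n$ rewards equal to $1$, or when no candidate remains. It returns the lowest level that produced a reward.

\begin{lem}\label{lem:search}
Any output of \textsc{Search}$(i,b)$ is at least $\theta_i$. The probability that it finishes with an output other than $\theta_i^h$ is at most $(1+C/h)e^{-n/6}$. If $\theta_i^h\le b$ and $\tau\mu_i\ge16n$, it finishes within $\tau$ rounds with probability at least $1-e^{-n/4}$.
\end{lem}

ONUM-PS (Parallel Search), given in Algorithm \ref{alg:ps}, handles the second difficulty. It keeps a set $G$ of arms whose searches have finished, with outputs $u_i$. A set $A\subseteq G$ is \emph{admissible} if $u(A)\le C$. To \emph{play} $A$ is to give $u_i$ to each $i\in A$ for one round and record the rewards of these arms.

Let $N_i$ count the recorded rewards of arm $i$ over all epochs. Let $\hat\mu_i$ be the average of the first $2^{\lfloor\log_2N_i\rfloor}$ of them, with $\hat\mu_i=0$ if $N_i=0$. In an epoch of length $H$, put $\beta_j=\log H+j\log(K\log_2(2H))$ and
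\[
w(A)=\sqrt{\sum_{i\in A}\frac{2\beta_{|A|}}{N_i+1}},\qquad U(A)=\hat\mu(A)+w(A).
\]

\begin{algorithm}[t]
\caption{\bf ONUM-PS}\label{alg:ps}
\textbf{Input:} $K,C$, and an integer $J\ge1$ (by default $J=1$).\\
Run epochs of $H=4,16,256,\dots$ rounds, squaring $H$ each time. Start each epoch with $h=C/(JH)$, $n=\lceil6\log(2JKH^3)\rceil$ and $G=\emptyset$. Until the epoch ends, run phases $\rho=K,K/2,K/4,\dots$ as follows.
\begin{enumerate}
\item \emph{Select.} Let $B$ maximize $U$ over admissible sets. Let $A$ minimize $u(A)$ over admissible sets with $U(A)\ge U(B)-3\rho$. If $w(B)>\rho$, play $B$ and repeat this step. Otherwise, if $w(A)>\rho$, play $A$ and repeat this step. Otherwise set $b=C-u(A)$ and go on.
\item \emph{Search.} For each power of two $s$ with $\max\{1,\rho/8\}\le s\le K$, split $[K]\setminus G$ into at most $\lceil K/s\rceil$ groups of size at most $s$. Spend $\lceil128ns/\rho\rceil$ rounds on each group. In these rounds, give $u_i$ to each $i\in A$, and run a fresh \textsc{Search}$(i,\lfloor b/s\rfloor_h)$ for all members $i$ of the group at once. When a search finishes, add $i$ to $G$ and let $u_i$ be its output.
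\end{enumerate}
\end{algorithm}

All these allocations are feasible. The algorithm also cannot loop without using rounds. Step 2 uses a round unless $G=[K]$, and in that case Step 1 does once $\rho<w(B)$.

\subsection{Analysis of ONUM-PS}
The next lemma, proved in the Appendix with Lemma \ref{lem:search}, shows that searches become cheaper per round as they become longer.

\begin{lem}\label{lem:phase}
Consider an epoch with $h\le\gamma$. With probability at least $1-6/H$, every round of Step 1 that plays a set $A'$ has gap at most $6w(A')$, and every round of Step 2 in phase $\rho$ has gap at most $6\rho$.
\end{lem}

In the rest of this section, $O(\cdot)$ hides only absolute constants.

\begin{thm}\label{thm:finite}
Let $\mu\in[0,1]^K$, $\gamma>0$ and $T\ge16$. Put
\begin{align*}
\Gamma_T&=\log(2m)\big(\log T+m\log(K\log T)\big),\\
L_T&=\log T+\log(JK)\log\log T .
\end{align*}
Then ONUM-PS satisfies
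\begin{align*}
\Reg_T\le{}&O\Big(\min\Big\{\sum_i\frac{\Gamma_T}{\Delta_i},\ \sqrt{\Gamma_TKT}\Big\}\Big)+\frac{2VC}{J\gamma}\\
&+O\Big(K\log K\,\log\big(K\min\{1/\Delta,T\}\big)\,L_T\Big).
\end{align*}
\end{thm}
\begin{proof}
The epochs with $h>\gamma$ have total length less than $2C/(J\gamma)$, which gives the middle term. There are $O(\log\log T)$ epochs up to round $T$, each with $H\le T^2$. Failures of Lemma \ref{lem:phase} thus cost $O(K\log\log T)$ in expectation. It remains to treat the epochs in which its conclusion holds.

\emph{Step 2.} Each value of $s$ takes at most $(2K/s)(256ns/\rho)$ rounds. A phase therefore costs $O(Kn\log K)$. Phases with $6\rho<\Delta$ cost nothing, and phases with $\rho<1/T$ cost at most $6$ altogether. This leaves $O(\log(K\min\{1/\Delta,T\}))$ phases per epoch. The values of $n$ sum to $O(L_T)$ over the epochs, which gives the last term.

\emph{Step 1.} Admissible sets have at most $m$ elements, since $u_i\ge\theta_i$. Let $a=144\beta_m$, with $\beta_m$ taken in the last epoch. Consider a round that plays $A'$ and has gap $g>0$, and write $z_i=N_i+1$. Then $g^2\le\frac a2\sum_{i\in A'}1/z_i$. The terms with $z_i>am/g^2$ contribute at most $g^2/2$. Dropping them, dividing by $g/2$ and capping each remaining term at $g$ gives
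\[
g\le\sum_{i\in A':\,z_i\le am/g^2}\min\Big\{g,\frac a{z_ig}\Big\}.
\]
Here $g\ge\Delta_i$, and each pair $(i,z_i)$ occurs in at most one round. The total charged to arm $i$ is thus at most
\[
\int_0^{am/\Delta_i^2}\min\Big\{\sqrt{\frac az},\frac a{z\Delta_i}\Big\}dz=\frac{a(2+\log m)}{\Delta_i}.
\]
Applying this argument only to rounds with $g\ge g_0$ gives the alternative bound $Tg_0+Ka(2+\log m)/g_0$. Optimize $g_0$ and use $a(2+\log m)=O(\Gamma_T)$.
\end{proof}

With $J=1$, ONUM-PS has logarithmic regret without knowing $T$, $\epsilon$ or $\gamma$. It is therefore consistent in both classes, and Theorem \ref{thm:lower} yields the following bound, which contains neither $\epsilon$ nor $\gamma$.

\begin{cor}\label{cor:const}
For every regular instance of either class,
\[
c_\Theta(P)=O\Big(\log(2m)\sum_i\frac1{\Delta_i}+K\log K\log\frac K\Delta\Big).
\]
\end{cor}

\subsection{Dependence on the Leftover Resource}
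If $\gamma$ is known, as in \cite{vh}, the choice $J=\lceil C/\gamma\rceil$ makes Theorem \ref{thm:finite} logarithmic in $C/\gamma$. With $J=1$ it is polynomial in $C/\gamma$. The next result, proved in the Appendix, shows that both kinds of dependence are needed.

\begin{prop}\label{prop:gamma}
(a) For every integer $N\ge K$ and every policy, some instance with $\gamma=C/(K(2N+1))$ has
\[
\Reg_T\ge\frac23\min\Big\{T,\Big\lfloor\frac{(K-1)\log(N/K)}{\log(2K)}\Big\rfloor\Big\}.
\]
(b) Let $K=3$, $C=1$, and let $s\ge1$ be an integer. Suppose a policy has $\Reg_T\le s/12$ on all instances with $\mu=(\frac23,\frac23,1)$ and $\gamma\ge1/30$. Then it has $\Reg_T\ge T/8$ on some instance with these means and $\gamma=4^{-s}/27$.
\end{prop}

By (b), a policy with regret $O(\log T)$ on the first family has linear regret at some $\gamma=T^{-O(1)}$. That regret is a positive power of $1/\gamma$. Part (a) gives the minimax rate when a lower bound on $\gamma$ is known.

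\begin{cor}
Let $K\ge8$, $0<\gamma_0\le C/(2K)^4$ and $T\ge K\log(C/\gamma_0)$. Up to factors polylogarithmic in $K$ and $T$, the minimax regret over instances with $\gamma\ge\gamma_0$ is $K\sqrt T+K\log(C/\gamma_0)$. It is attained by ONUM-PS with $J=\lceil C/\gamma_0\rceil$.
\end{cor}
\begin{proof}
Theorem \ref{thm:finite} gives the upper bound. For the second term of the lower bound, use Proposition \ref{prop:gamma}(a) with the largest $N$ such that $\gamma\ge\gamma_0$. This $N$ satisfies $N/K\ge C/(4K^2\gamma_0)\ge\sqrt{C/\gamma_0}$.

For the first term we use \cite[Theorem 2 and Appendix D]{toprank}: if $L/M\ge8$ is an integer and $T\ge L$, every policy playing $M$ of $L$ independent Bernoulli arms per round has worst-case regret $\Omega(\sqrt{MLT})$. Take $M=\lfloor K/8\rfloor$ and $L=8M$. Give the remaining arms mean zero, and set all thresholds to $C/(M+\frac12)$. Then $\gamma\ge\gamma_0$, and any ONUM policy can be simulated with $M$ plays per round.
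\end{proof}

\section{Numerical Example}\label{sec:example}

We report no simulations, but the constants can be compared directly. Instance 1 of \cite{vh} has $K=50$, $C=20$, $\theta_s=0.7$, $\epsilon=0.1$ and means $0.25,0.26,\dots,0.74$. Thus $M=28$, $V=16.94$ and $\mu_1/\ell_1\approx0.549$.

By convexity, $\sum_{i\le29}\ell_i\le29(\ell_1+\ell_{29})/2<28.5$. Hence $\kappa=\mu_1/\ell_1$, and the two bounds of Proposition \ref{prop:same} coincide. The unknown threshold adds about $0.549\log T$ to the optimal regret. With $\delta=1/T$, the bound of \cite{vh} charges $V\log_2K/\log\frac1{1-\epsilon}\approx907$ times $\log T$ for it.

\section{Conclusion and Future Extensions}

We determined the optimal asymptotic regret of ONUM on regular instances, for equal and unequal thresholds. Attaining it requires no knowledge of the horizon, the smallest mean or the leftover resource. We also gave a finite-time bound for all instances with positive leftover, which is nearly minimax optimal when a lower bound on the leftover is known.

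The two guarantees come from different algorithms, and neither algorithm is claimed to run in time polynomial in $K$. A single efficient policy with both guarantees would be useful. The exact constant on instances that are not regular also remains open.

\appendix

\noindent\textbf{Proof of Lemma \ref{lem:plan}.}
By regularity, for large $r$ we have $\theta(S)\le C$ if and only if $\theta^h(S)\le C$. We also take $r$ so large that $K(K+2)h\le C/(4r)$. On $\A_r$, the conditions $x_i\ge\theta_i$ and $x_i\ge\theta_i^h$ agree. So all divergences below are finite.

\emph{Finitely many constraints.} Let $F\subseteq\B_{4r}(\theta^h,V)$ be finite. We claim that some $\eta\ge0$ on $\A_r$ has $\sum\eta_{\bx}\Delta_{\bx}\le c$ and $\sum\eta_{\bx}D_{\bx}(P,Q)\ge1$ for all $Q\in F$. By linear programming duality, it suffices to show that $\sum\lambda_Q\le c$ whenever $\lambda\ge0$ satisfies the inequality in \eqref{eq:dual} for all $\bx\in\A_r$.

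For $Q=(\mu',\theta')\in F$, define $\tilde Q=(\mu',\tilde\theta)$ by
\[
\tilde\theta_i=\min\{\theta_i'+\sigma,\theta_i\},\qquad\sigma\in[(K+1)h,(K+2)h].
\]
Then $\tilde\theta\in\Theta$ and $\tilde\theta\le\theta$. As $\sigma$ grows, each $\tilde\theta(S)$ increases strictly until it reaches $\theta(S)\ne C$. So we can choose $\sigma$ to make $\tilde Q$ regular. The set that witnesses \eqref{eq:margin} for $Q$ remains feasible under $\tilde\theta$. Hence $\tilde Q$ is a rival.

For any $\bx\in\A$, define a grid vector by
\[
\bar x_i=\begin{cases}\theta_i^h,&i\in S_{\bx},\\ \max\{0,\lfloor x_i\rfloor_h-Kh\},&i\notin S_{\bx}.\end{cases}
\]
If $\bar x_i>0$ for some $i\notin S_{\bx}$, that coordinate has dropped by at least $Kh$, while no coordinate has grown by more than $h$. Otherwise $\sum_i\bar x_i=\theta^h(S_{\bx})\le C$. In both cases $\bar\bx\in\A_r$. Also $S_{\bar\bx}=S_{\bx}$.

Each $i\in S_{\bx}$ contributes $d(\mu_i,\mu_i')$ to both $D_{\bx}(P,\tilde Q)$ and $D_{\bar\bx}(P,Q)$. An arm $i\notin S_{\bx}$ contributes to the former only if $\tilde\theta_i\le x_i<\theta_i$. In that case $x_i\ge\theta_i'+(K+1)h$, so $\bar x_i\ge\theta_i'$, and the arm contributes $d(0,\mu_i')$ to both. Therefore
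\[
\sum_Q\lambda_QD_{\bx}(P,\tilde Q)\le\sum_Q\lambda_QD_{\bar\bx}(P,Q)\le\Delta_{\bar\bx}=\Delta_{\bx}.
\]
This is \eqref{eq:dual} for the rivals $\tilde Q$, so $\sum\lambda_Q\le c$.

\emph{Compactness.} Let $\A^\star=\{\bx\in\A_r:\Delta_{\bx}=0\}$. Let $\B^0$ consist of those $Q\in\B_{4r}(\theta^h,V)$ with $D_{\bx}(P,Q)=0$ for all $\bx\in\A^\star$. For finite $F\subseteq\B^0$, the weights just found can be set to zero on $\A^\star$. They then lie in the compact set of nonnegative vectors that vanish on $\A^\star$ and have cost at most $c$. By the finite intersection property, one such vector $\eta^0$ satisfies the constraint of every $Q\in\B^0$. Its total mass is at most $c/\Delta$.

\emph{Remaining instances.} Put $W=\exp((r+1)/\min_i\mu_i)$. Let $\eta$ be the sum of three parts:
\begin{itemize}
\item $(1+1/r)\eta^0$;
\item mass $1/r$ on each allocation that gives $C$ to one arm;
\item mass $W$ on each element of $\A^\star$.
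\end{itemize}
Since $|\A_r|\le(2^r+1)^K$, the mass and cost of $\eta$ are as claimed.

Let $Q\in\B_{3r}(\theta^h,V)$, and suppose that the last two parts contribute less than $1$ to $\sum\eta_{\bx}D_{\bx}(P,Q)$. The second part gives $d(\mu_i,\mu_i')<r$, so $\mu_i'\ge1/W$ and $Wd(0,\mu_i')\ge1$ for all $i$. The third part then shows that no $\bx\in\A^\star$ has a coordinate with $\theta_i'\le x_i<\theta_i$. By Pinsker's inequality, it also shows that $|\mu_i'-\mu_i|\le W^{-1/2}\le e^{-r/2}$ for every arm served by some $\bx\in\A^\star$.

Reset $\mu_i'$ to $\mu_i$ for these arms, and call the result $Q^0$. For large $r$ we have $Ke^{-r/2}\le1/(12r)$, so $Q^0\in\B^0$. Both $d(\mu_i,\cdot)$ and $d(0,\cdot)$ are Lipschitz near $\mu_i$. Hence $D_{\bx}(P,Q)\ge D_{\bx}(P,Q^0)-O(e^{-r/2})$ on $\A_r$. The first part of $\eta$ therefore contributes at least $(1+1/r)(1-O(e^{-r/2}))\ge1$. \hfill$\square$

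\medskip
\noindent\textbf{Proof of Lemma \ref{lem:good}.}
Let $I\subset(0,1)$ be a compact interval with all $\mu_i$ in its interior. For $p,p'\in I$ with $|p-p'|\le\delta$, uniformly in $q\in(0,1)$,
\begin{equation}\label{eq:pert}
d(p',q)\ge(1-O(\delta))\,d(p,q)-O(\delta).
\end{equation}
Indeed, $d(p,q)$ is $p\log\frac1q+(1-p)\log\frac1{1-q}$ minus the entropy of $p$. The two coefficients change by factors $1\pm O(\delta)$, and the entropy is bounded and Lipschitz on $I$. Note also that $e^{O(r_k)}$ is polylogarithmic in $k$.

(a) The block has polylogarithmically many runs. Each has at least $k$ rounds, and its length is fixed before it starts. By Hoeffding's inequality, each arm in each run violates the condition with probability at most $2e^{-2k^{1/3}}$. Take a union bound.

(b) Let $k$ be large and the block good. Then $\hat\theta=\theta^h$, so $\hat P$ and $P$ have the same feasible sets. The quantities $V(\hat P)-V$ and $\hat\Delta_{\bx}-\Delta_{\bx}$, for $\bx\in\A_r$, are $O(k^{-1/3})$. It follows that $\hat\bx$ is optimal, that $\hat v=V+O(k^{-1/3})$, and that $\B_{2r}(\hat\theta,V(\hat P))\subseteq\B_{3r}(\theta^h,V)$.

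Multiply the weights of Lemma \ref{lem:plan} by $1+1/r$. Their mass is at most $k^{1/4}$. By \eqref{eq:pert}, the left side of each divergence constraint in Step 2 is at least $(1+1/r)(1-k^{-1/3}e^{O(r)})\ge1$. So the program is feasible, with value at most $c+o(1)$. Its solution has mass at most $k^{1/4}$, and hence
\[
\textstyle\sum\eta_{\bx}\Delta_{\bx}\le c+o(1)+O(k^{-1/12}).
\]
Step 1 and the at most $k+1$ extra rounds per allocation in Step 2 take $o(k^2)$ rounds. Step 3 has no regret. This proves (b).

(c) We index the estimates by their block. Let $\sqrt k\le j\le k$. Then $r_k-1\le r_j\le r_k$, so $1/r_k-1/(2r_j)\ge1/(3r_k)$ for large $k$. The grids are nested, so $\hat\theta^{(k)}\le\hat\theta^{(j)}$. Also $\hat v_k-V(\hat P_j)=O(k^{-1/6})$. Hence
\[
\B_{r_k}(\hat\theta^{(k)},\hat v_k)\subseteq\B_{2r_j}(\hat\theta^{(j)},V(\hat P_j)).
\]
Fix $Q$ in the smaller set. Consider the run of $\bx$ in Step 2 of block $j$, with length $n_{\bx}$ and average rewards $\bar y_i$. A served arm contributes
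\[
n_{\bx}\big[d(\bar y_i,\mu_i')-d(\bar y_i,\hat\mu_i^{(j)})\big]
\]
to $\log\Lambda_k(Q)$. An unserved arm contributes $n_{\bx}d(0,\mu_i')\one{x_i\ge\theta_i'}$. Since $|\bar y_i-\hat\mu_i^{(j)}|\le2j^{-1/3}$ for served arms, \eqref{eq:pert} bounds the contribution of the run from below by
\[
n_{\bx}\big[(1-O(j^{-1/3}))D_{\bx}(\hat P_j,Q)-O(j^{-1/3})\big].
\]
The program in block $j$ is feasible, so $\sum n_{\bx}D_{\bx}(\hat P_j,Q)\ge j^2$. Also $\sum n_{\bx}=O(j^{9/4})$. Block $j$ thus contributes at least $(1-O(j^{-1/12}))j^2$, uniformly in $Q$. Summing over $j$ proves (c). \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:search}.}
A reward occurs only at a level of at least $\theta_i$, which gives the first claim. If $\mu_i=0$ or $\theta_i^h>b$, the routine never finishes.

Otherwise, let it run to completion. Each reward $1$ multiplies the total weight by at most $3/4$. Candidate $\theta_i^h$ is deleted only after a reward at level $\theta_i^h$, and then the output is correct. Let $X$ count the halvings of its weight. A halving requires $y\ge\theta_i^h$. In that case both levels give a reward with probability $\mu_i$, so the next reward causes a halving with conditional probability $1/8$. Therefore $\E2^X\le(9/8)^n$.

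A wrong output implies $2^{-X}\le(1+C/h)(3/4)^n$. By Markov's inequality, this has probability at most $(1+C/h)(27/32)^n\le(1+C/h)e^{-n/6}$.

Finally, each round gives a reward with conditional probability at least $\mu_i/8$. A binomial variable of mean at least $2n$ is below $n$ with probability at most $e^{-n/4}$, by Chernoff's bound. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:phase}.}
\emph{The good event.} At most $KH$ searches start in the epoch. For each, both error probabilities of Lemma \ref{lem:search} are at most $1/(KH^2)$. So with probability at least $1-2/H$, all outputs equal $\theta_i^h$, and every search with $\theta_i^h\le b/s$ and $\mu_i\ge\rho/(8s)$ finishes in its allotted rounds, unless the epoch ends first.

Recorded arms are always served, and they are chosen before their rewards are seen. We may thus regard the recorded rewards as read from independent i.i.d.\ sequences, one per arm. Fix $j$ arms and sample sizes $n_i\le H$ that are powers of two. By Hoeffding's inequality, the sum of their sample averages deviates from its mean by more than $(\frac{\beta_j}2\sum_i1/n_i)^{1/2}$ with probability at most $2e^{-\beta_j}$. There are at most $(K\log_2(2H))^j/j!$ such choices. So with probability at least $1-4/H$, no such deviation occurs for any $j$.

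Since $N_i<2H$, the sample size behind $\hat\mu_i$ is one of these $n_i$ whenever $N_i\ge1$, and it is at least $(N_i+1)/2$. If a set $A'$ has $z$ arms with $N_i=0$, they add an error of at most $z\le(\beta_{|A'|}z)^{1/2}$. Using $\sqrt p+\sqrt q\le\sqrt{2(p+q)}$, we get
\[
|\hat\mu(A')-\mu(A')|\le w(A')
\]
for all sets $A'$ throughout the epoch. We work on these two events.

We show by induction that $\mu(S^\star\setminus G)\le\rho$ at the start of phase $\rho$. This is clear for $\rho=K$.

\emph{Step 1.} Since $h\le\gamma$, we have $\theta^h(S^\star)\le C$. So $A^\star=S^\star\cap G$ is admissible, and $U(B)\ge U(A^\star)\ge V-\rho$. If $w(B)>\rho$, then $V-\mu(B)\le\rho+2w(B)\le3w(B)$.

If $w(B)\le\rho$, then $U(B)\le V+2\rho$, and so $U(A^\star)\ge U(B)-3\rho$. The choice of $A$ gives
\[
u(A)\le u(A^\star),\qquad V-\mu(A)\le4\rho+2w(A).
\]
The last bound is at most $6w(A)$ when $A$ is played, and at most $6\rho$ when the step ends. Step 2 serves $A$ in every round, so both gap bounds of the lemma hold in this phase.

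\emph{Step 2.} At its start, $\theta^h(S^\star\setminus G)\le C-u(A^\star)\le b$. Consider an arm $i\in S^\star$ that is still outside $G$ at its end. Let $s_i\in[1,K]$ be the largest power of two with $\theta_i^h\le b/s_i$. Then $\mu_i\le\rho/(8s_i)$. Indeed, either $s_i<\rho/8$ and this is trivial, or the search at scale $s_i$ was run and did not finish.

By maximality, either $s_i>K/2$, or $b>0$ and $\theta_i^h>b/(2s_i)$. The values $1/s_i$ sum to at most $2$ over arms of the first kind. They sum to at most $2\sum_i\theta_i^h/b\le2$ over arms of the second kind. Hence $\mu(S^\star\setminus G)\le4\rho/8=\rho/2$, which completes the induction. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:gamma}.}
(a) Let all means be $1$ and put $h=C/(N+\frac12)$. Take $\theta=hz$, where $z$ is a vector of positive integers with sum $N$. There are $\binom{N-1}{K-1}\ge(N/K)^{K-1}$ such instances, each with $V=K$ and the stated $\gamma$. An allocation serves all arms in at most one of them, because $\sum_i\max\{z_i,z_i'\}\ge N+1$ for $z\ne z'$.

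Fix the randomness of the policy, and let $s$ be the minimum in the statement. The feedback in a round is the set of unserved arms, and the regret is the size of that set. If the total regret is below $s\le T$, some round serves all arms. The first such round is preceded by a sequence of nonempty feedback sets of total size below $s$. This sequence determines the allocation in that round, and hence the instance.

There are at most $(2K)^j$ sequences of total size $j$: list the elements and mark where each set ends. So at most $\sum_{j<s}(2K)^j\le(2K)^s/3$ instances have regret below $s$. This is at most a third of all the instances. Averaging over the instances and the randomness proves (a).

(b) Put $h=4^{-s}/9$, and draw $z$ uniformly from $\{\frac13+3jh:0\le j<4^s\}$. Let $P_z^\pm$ have thresholds $(z,1-z\pm h,0.9)$. In $P_z^+$ the optimal set is $\{3\}$, with $V=1$ and $\gamma=1/30$. In $P_z^-$ it is $\{1,2\}$, with $V=4/3$ and $\gamma=h/3$.

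Call a round a \emph{trial} if $x_3<0.9$. Under $P_z^+$ a trial costs at least $1/3$. By Markov's inequality, more than $s$ trials occur with probability at most $1/4$.

Now fix the randomness of the policy and all $Y_{t,i}$. Outside trials, the feedback depends on neither $z$ nor the sign. In a trial it takes at most four values. As $z$ varies, the first $s$ trials under $P_z^+$ therefore use at most $\sum_{j<s}4^j\le4^s/3$ different allocations. Each has $x_2\in[1-z-h,1-z+h)$ for at most one $z$.

So with probability at least $1-\frac14-\frac13=\frac5{12}$, no round under $P_z^+$ has $x_2$ in this interval. The run under $P_z^-$ is then identical and loses at least $1/3$ per round. Hence some $P_z^-$ has $\Reg_T\ge5T/36\ge T/8$. \hfill$\square$

\end{document}
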